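# Hashing Kernels on the Cube and the Sphere: Log-Convexity and Optimal Data-Independent Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which kernels on the Hamming cube and the unit sphere are collision probabilities of hash families. The answer is governed by the variable $\tau=\tan^2(\theta/2)$, where $\theta$ is the angle between two points. Suppose a continuous function of the angle has hash functions, or merely nonnegative features, in every dimension. We prove that on acute angles it is non-increasing and *log-convex in $\tau$*. Conversely, every such function $K$ with $K(0)=1$ is a collision probability on acute angles, up to a factor $O(\sqrt{\ln(e/K)})$.

A second inequality determines the optimal exponent of data-independent Locality-Sensitive Hashing (LSH) for all angles $0<\theta_1<\theta_2<\pi$. It is $\tan^2(\theta_1/2)/\tan^2(\theta_2/2)$, provided the collision probabilities are not exponentially small in the dimension. Under the same proviso, the known time–space trade-off of data-independent locality-sensitive filters in $\ell_p$, $1\le p\le2$, is optimal at every point.

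## 1 Introduction

Hashing is one of the main ways to make a kernel explicit. Suppose a random function $h$ satisfies $\Pr[h(x)=h(y)]\approx K(x,y)$. Then, as Andoni and Indyk [2] showed, a few independent copies of $h$ give a low-dimensional feature map for $K$. The same functions drive near neighbor search, whose cost depends on how quickly $K$ decays with distance.

However, this approach gives kernels one at a time: one designs a hash family and then computes its collision probability. It does not say which kernels are within reach. For positive definiteness the corresponding question has a classical answer. A continuous function of $x\cdot y$ is positive definite on all spheres exactly when it is a power series with nonnegative coefficients [23].

In this work we look for the counterpart of this theorem for hashing. Hash functions give features that are *nonnegative*, and we identify the constraint that nonnegativity adds. It is the same on the cube and on the sphere. On acute angles it is, up to a logarithmic factor, the only constraint.

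**Related work.** Charikar [8] observed that if $K$ is a collision probability, then $1-K$ satisfies the triangle inequality. Chierichetti and Kumar [9] characterized the transformations that preserve collision probabilities. Gorodissky and Wagner [16] recently added $e^{-\|x-y\|_p}$, $1<p\le2$, on bounded regions to the short list of exact examples.

More is known when only two distances matter. Let $p_1,p_2$ be the collision probabilities at inner products $\alpha_1>\alpha_2$, and let $\rho=\ln p_1/\ln p_2$. Hashing by spherical caps or cross-polytopes [17, 4, 3] approaches
$$\rho=\frac{1-\alpha_1}{1+\alpha_1}\cdot\frac{1+\alpha_2}{1-\alpha_2}.$$
Two methods give lower bounds. Hypercontractivity, introduced to this problem in [20], matches the formula when $\alpha_2=0$ [6]; see also [13]. O'Donnell, Wu and Zhou [22] use the log-convexity of noise stability in $\ln(1/\alpha)$, which matches it as $\alpha_1,\alpha_2\to1$. To our knowledge a gap has remained in between (cf. [11]). For example, at relative Hamming distances $0.2$ and $0.4$, the lower bounds known to us give $1/3$, and the upper bound is $3/8$.

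For trade-offs between time and space, the upper bounds are due to [18, 5, 10]. These papers and [1] give matching lower bounds when far points are uncorrelated, or at the balanced point in the limit of small distances.

**Our contribution.** We prove two dimension-free inequalities on the cube, with no error terms.

- The noise stability of a nonnegative function is log-convex in the odds $\tau\in[0,1]$ of flipping a bit (Theorem 2.2). For nonnegative functions this strengthens the lemma of [22].
- The correlations of two sets at *any* two noise rates obey a comparison with the best possible constant (Theorem 2.4). When one rate is $1/2$, this gives both the two-set small-set expansion inequality [21] and its reverse [19].

The first inequality characterizes dimension-independent hashing kernels on acute angles, up to a factor $O(\sqrt{\ln(e/K)})$ (Theorem 2.7). The second closes the gap above and proves the optimality of the whole trade-off curve in $\ell_p$, $1\le p\le 2$ (Corollaries 2.8 and 2.9).

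The lower bounds concern data-independent families whose far collision probability is $e^{-o(d)}$. They are not lower bounds for arbitrary data structures. We do not characterize kernels on obtuse angles, and we do not optimize the time to evaluate the hash functions.

## 2 Kernels of LSH families

### 2.1 Definitions

For unit vectors $x,y$ at angle $\theta$, let $\delta(x,y)=(1-x\cdot y)/2$. We regard the cube $\Omega_d=\{-1,1\}^d$, scaled by $1/\sqrt d$, as a subset of the sphere. On the cube, $\delta$ is the relative Hamming distance. We use the parameters
$$\tau=\frac{\delta}{1-\delta}=\tan^2\frac\theta2,\qquad \alpha=1-2\delta=\frac{1-\tau}{1+\tau}.$$
By *acute* angles we mean $\theta\le\pi/2$, that is, $\tau\le1$. We prove lower bounds on the cube and give constructions on the sphere, so each result holds for both spaces.

**Definition 2.1.** *Let $K:[0,1]\to[0,1]$ be continuous, with $K(0)=1$. We say that $K$* has nonnegative features *if for every $d$ and $\epsilon>0$ there are $m$ and $\phi:\Omega_d\to[0,\infty)^m$ such that, for all $x,y\in\Omega_d$,*
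$$|\phi(x)\cdot\phi(y)-K(\delta(x,y))|\le\epsilon .$$

This covers every such $K$ that has $\epsilon$-approximate kernel hash functions, in the sense of [2], for all $d$ and $\epsilon$. Indeed, a hash family on $\Omega_d$ is a distribution on finitely many partitions. For each partition and each of its cells, take the indicator of the cell times the square root of the probability of the partition.

Let $X$ be uniform in $\Omega_d$. Let $Y$ be obtained by flipping each bit of $X$ independently with probability $\tau/(1+\tau)$. We write
$$H_{f,g}(\tau)=\mathbb E[f(X)g(Y)]=\mathbb E[f\cdot T_\alpha g],$$
where the noise operator $T_\alpha$ multiplies the Fourier coefficient $\hat g(S)$ by $\alpha^{|S|}$. Any function $u$ on the cube can be written as $u=E_iu+x_iD_iu$, where $E_iu$ and $D_iu$ do not depend on $x_i$. The point $x$ with bit $i$ flipped is denoted $x^{(i)}$.

### 2.2 Two inequalities on the cube

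Each of the two proofs reduces to a calculation on edges and two-dimensional faces. These calculations, Lemmas 2.3 and 2.5, are carried out in the appendix.

**Theorem 2.2.** *Let $f:\Omega_d\to[0,\infty)$ be not identically zero. Then $\ln H_{f,f}(\tau)$ is non-increasing and convex on $[0,1]$.*

Nonnegativity is needed: for $f(x)=x_1$ we get $\ln\alpha$, which is strictly concave in $\tau$. It enters the proof through a posterior covariance matrix. This is a discrete counterpart of the log-semiconvexity of the Gaussian noise semigroup used, e.g., in [14].

*Proof.* Monotonicity is clear from $H=H_{f,f}=\sum_S\alpha^{|S|}\hat f(S)^2$. By continuity it suffices to prove convexity on $(0,1)$. Fix $\tau\in(0,1)$, and let $\eta=\sqrt\alpha$ and $u=T_\eta f>0$. Put
$$W_0=\mathbb E u^2,\qquad W_1=\sum_i\mathbb E(D_iu)^2,\qquad W_2=\sum_{i\ne j}\mathbb E(D_iD_ju)^2 .$$
These equal $H$, $\alpha\,\partial_\alpha H$ and $\alpha^2\partial_\alpha^2H$, respectively. With primes denoting derivatives in $\tau$, we have $\alpha\alpha''/\alpha'^2=1-\tau$. Hence $(\ln H)''\ge0$ is equivalent to
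$$W_1^2\le W_0\big(W_2+(1-\tau)W_1\big).\tag{1}$$

We first construct a positive semidefinite matrix at each point $x$. Recall that
$$u(x)=\mathbb E_y\Big[f(y)\prod_k(1+\eta x_ky_k)\Big].$$
Draw $y$ with probability proportional to the expression in brackets, and let $\xi_i=\eta y_i/(1+\eta x_iy_i)$. Then $\xi_i$ has mean $D_iu/u$, and $\xi_i\xi_j$ has mean $D_iD_ju/u$ for $i\neq j$. Let $\Gamma(x)$ be $u(x)^2$ times the covariance matrix of $\xi$. Its entries are
$$\Gamma_{ij}=u\,D_iD_ju-D_iu\,D_ju\quad(i\ne j),\qquad \Gamma_{ii}=\frac{\alpha(E_iu)^2-(D_iu)^2}{1-\alpha}.$$
To see the second formula, note that $\xi_i$ takes the two values $\xi^\pm=\pm\eta/(1\pm\eta x_i)$. Therefore
$$\Gamma_{ii}=(u\xi^+-D_iu)(D_iu-u\xi^-)=\frac{\eta E_iu-D_iu}{1+\eta x_i}\cdot\frac{\eta E_iu+D_iu}{1-\eta x_i}.$$

Next we define the test functions
$$b_i=\frac{D_iu}{E_iu},\qquad Z_i=(1-\tau)\,x_iD_iu+\tau\,b_iD_iu .$$
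Averaging over $x_i$ gives $\mathbb E[uZ_i]=\mathbb E(D_iu)^2$.

**Lemma 2.3.** *For all $i$, and all $j\ne i$,*
$$\mathbb E\big[Z_i^2+2\tau^2b_i^2\Gamma_{ii}\big]\le(1-\tau)\,\mathbb E(D_iu)^2,$$
$$\mathbb E\big[Z_iZ_j+2\tau^2b_ib_j\Gamma_{ij}\big]\le\mathbb E(D_iD_ju)^2 .$$

Sum these inequalities over all ordered pairs $(i,j)$, and discard the term $\sum_{i,j}b_ib_j\Gamma_{ij}\ge0$. For $Z=\sum_iZ_i$ this gives $\mathbb EZ^2\le W_2+(1-\tau)W_1$. Since $\mathbb E[uZ]=W_1$, the Cauchy–Schwarz inequality yields (1). □

The second inequality allows two different functions and all noise rates.

**Theorem 2.4.** *Let $(f,g)$ be a random pair of functions $\Omega_d\to[0,1]$, taking finitely many values and independent of $(X,Y)$. Suppose $H(\tau)=\mathbb E[f(X)g(Y)]$ is not identically zero. Fix $\mu\ge\mathbb Ef(X)$ and $\nu\ge\mathbb Eg(Y)$, and let*
$$R(\tau)=\sqrt{\ln\frac{\mu}{H(\tau)}}+\sqrt{\ln\frac{\nu}{H(\tau)}} .$$
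*Then for all $0<\tau_1<\tau_2<\infty$,*
$$\sqrt{\tau_1/\tau_2}\;R(\tau_1)\ \le\ R(\tau_2)\ \le\ \sqrt{\tau_2/\tau_1}\;R(\tau_1).$$

Intuitively, we follow a random walk conditioned to start in $f$ and end in $g$, known as a Schrödinger bridge. The derivative of $H$ is an energy that is conserved along the bridge, and the two logarithms bound entropy costs. Bounding this energy by entropy is an idea from the study of diffusions [7, 12]. We need such a bound on the cube and with the exact constant.

*Proof.* Replace $f$ by $(f+\epsilon)/(1+\epsilon)$ and $\mu$ by $\mu+\epsilon$, and do the same for $g$ and $\nu$. By letting $\epsilon\to0$ at the end, we may assume that $f,g>0$ and that $U=\ln(\mu/H)$ and $V=\ln(\nu/H)$ are positive. It suffices to show
$$\Big|\frac{d\ln H}{d\ln\tau}\Big|\le\sqrt{UV}.\tag{2}$$
Indeed, $d\ln R=-\,d\ln H/(2\sqrt{UV})$, so (2) says that $|d\ln R/d\ln\tau|\le1/2$. Replacing $g(y)$ by $g(-y)$ exchanges $\tau$ and $1/\tau$. By continuity we may therefore assume $\tau<1$.

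Write $\alpha=e^{-t}$. Then $\tau=\tanh(t/2)$ and $dt/d\ln\tau=\sinh t$. For $r\in[0,t]$, let
$$v=T_{e^{-r}}f,\qquad u=T_{e^{-(t-r)}}g .$$
Let $N_iu=x_iD_iu=\frac12(u(x)-u(x^{(i)}))$ and $N=\sum_iN_i$. These operators are self-adjoint, and $\partial_ru=Nu$, $\partial_rv=-Nv$. Below, expectations include the choice of $(f,g)$. The quantities
$$H=\mathbb E[uv],\qquad \mathcal E=\sum_i\mathbb E[D_iu\,D_iv]=-\frac{dH}{dt}$$
do not depend on $r$.

*Entropy.* Define $A(r)=\partial_r\,\mathbb E[uv\ln u]$ and $B(r)=-\partial_r\,\mathbb E[uv\ln v]$. At $r=t$ we have $u=g\le1$, so $\mathbb E[uv\ln u]\le0$. At $r=0$, Jensen's inequality for the measure with density $f/\mathbb Ef$ gives $\mathbb E[fu\ln u]\ge H\ln(H/\mathbb Ef)$. The same argument applies to $B$, so
$$\int_0^tA\le HU,\qquad\int_0^tB\le HV.\tag{3}$$
Differentiating and using self-adjointness, we get $A=\sum_iA_i$, where
$$A_i=\mathbb E\big[v(x)\,\psi\big(u(x),u(x^{(i)})\big)\big],\qquad\psi(s,s')=\tfrac12\big(s'\ln(s'/s)-s'+s\big).$$
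The function $\psi$ is nonnegative and jointly convex.

*Edges.* On an edge in direction $i$, write $u=p(1+ax_i)$ and $v=q(1+bx_i)$, with $p,q>0$ and $|a|,|b|<1$. Averaged over $x_i$, this edge contributes $pq\,m(a,b)$ to $A$, $pq\,m(b,a)$ to $B$, and $pq\,ab$ to $\mathcal E$, where
$$m(a,b)=ab+(a-b)\operatorname{artanh}a\ \ge0 .$$

**Lemma 2.5.** *For $a,b\in(-1,1)$, we have* (i) $m(a,b)\,m(b,a)\ge a^2b^2$ *and* (ii) $a\,\partial_am-b\,\partial_bm\ge2m$.

Part (i) and the Cauchy–Schwarz inequality give
$$A(r)B(r)\ge\mathcal E^2\quad\text{for all }r.\tag{4}$$

*Growth.* The derivative $\partial_rA_i$ is the sum over $j$ of the derivatives of $A_i$ when $(u,v)$ moves in the direction $(N_ju,-N_jv)$. For $j\ne i$, put $z(x)=(u(x),u(x^{(i)}))$. The $j$th term is
$$\tfrac12\,\mathbb E\Big[v(x)\Big(\psi(z(x^{(j)}))-\psi(z(x))-\nabla\psi(z(x))\cdot\big(z(x^{(j)})-z(x)\big)\Big)\Big],$$
which is nonnegative by convexity. For $j=i$, the numbers $p,q$ stay fixed and $(a,b)$ moves with velocity $(a,-b)$. By part (ii), this term is at least $2A_i$. Thus $\partial_rA\ge2A$.

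*Conclusion.* Assume $\mathcal E\ne0$, as otherwise (2) is trivial. For $r\ge r'$, let $w=A(r)B(r')/\mathcal E^2$. The growth of $A$ and (4) give $w\ge e^{2(r-r')}\ge1$. Applying (4) at both $r$ and $r'$ gives $A(r')B(r)\ge\mathcal E^2/w$. Hence
$$A(r)B(r')+A(r')B(r)\ge\mathcal E^2(w+1/w)\ge2\mathcal E^2\cosh 2(r-r').$$
Integrating over $[0,t]^2$ and using (3), we obtain
$$H^2UV\ge\int_0^tA\int_0^tB\ge\mathcal E^2\int_0^t\!\!\int_0^t\cosh2(r-r')\,dr\,dr'=\mathcal E^2\sinh^2t .$$
This is (2). □

### 2.3 Hash functions from log-convex kernels

We now show that Theorem 2.2 is essentially the only constraint on acute angles. The building block is *cap carving* [17, 4], the spherical version of the ball carving used in [2]. Given $s\ge0$, draw independent standard Gaussian vectors $g_1,g_2,\dots$ and set
$$h_s(x)=\min\{i:\ g_i\cdot x\ge\sqrt{2s}\}.$$
Its collision probability $C_s(\tau)$ does not depend on the dimension. The following standard estimate is proved in the appendix.

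**Lemma 2.6.** *There is an absolute constant $c_1>0$ such that, for all $s,\tau\ge0$,*
$$\frac{c_1\,e^{-s\tau}}{(1+\tau)(1+\sqrt{s\tau})}\le C_s(\tau)\le e^{-s\tau}.$$

**Theorem 2.7.**

(a) *If $K$ has nonnegative features, then $k(\tau)=K(\tau/(1+\tau))$ is positive, non-increasing and log-convex on $[0,1]$.*

(b) *Let $k:[0,1]\to(0,1]$ be continuous, non-increasing and log-convex, with $k(0)=1$. Then cap carving with a suitable random $s$ has a collision probability $\tilde k$ satisfying*
$$\frac{c_0\,k(\tau)}{\sqrt{\ln(e/k(\tau))}}\le\tilde k(\tau)\le6\,k(\tau)\qquad(0\le\tau\le1),$$
*where $c_0>0$ is an absolute constant.*

In particular, up to this factor, hash functions produce on acute angles every kernel that nonnegative features can.

*Proof.* (a) Take $\phi$ from Definition 2.1. By Theorem 2.2 and Hölder's inequality, $\sum_jH_{\phi_j,\phi_j}$ is non-increasing and log-convex on $[0,1]$. It is within $\epsilon$ of $\mathbb EK(\delta(X,Y))$, which tends to $k(\tau)$ as $d\to\infty$. So $k$ is non-increasing and
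$$k(w\tau+(1-w)\tau')\le k(\tau)^wk(\tau')^{1-w}\qquad(0<w<1).$$
If $k$ vanished at some $\tau'$, it would vanish on $(0,\tau')$. This contradicts continuity at $0$.

(b) We approximate $k$ by a sparse sum of exponentials, in the spirit of [15]. The function $F=-\ln k$ is concave and non-decreasing. Set $\tau_0=0$. Let $\tau_j$ be the largest point of $[0,1]$ such that, on $I_j=[\tau_{j-1},\tau_j]$, the function $F$ exceeds its chord by at most $1$. Unless $\tau_j=1$, the largest excess is exactly $1$, and so $F$ grows by at least $1$ on $I_j$. The process therefore stops after finitely many steps.

Let $L_j(\tau)=\ell_j+s_j\tau$ be the $j$th chord, extended to a line. Note that $s_j\ge0$, and that $F-1\le L_j\le F$ on $I_j$. The convex function $L_j-F$ vanishes at both ends of $I_j$. Outside $I_j$ it is therefore nonnegative, and it does not decrease as we move away from $I_j$. On any other interval except the last, it is monotone and falls $1$ below its own chord. So it changes by at least $1$ across that interval.

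It follows that $L_j-F\ge|i-j|-1$ on $I_i$ for $i\ne j$. Hence
$$k\le\sum_je^{-L_j}\le\Big(e+\frac{2}{1-1/e}\Big)k\le6k.$$
At $\tau=0$ this says that $M=\sum_je^{-\ell_j}$ lies in $[1,6]$.

Choose $s=s_j$ with probability $e^{-\ell_j}/M$. The upper bound on $\tilde k$ follows from Lemma 2.6. For the lower bound at $\tau\in I_j$, keep only the $j$th term and use $s_j\tau\le L_j(\tau)\le F(\tau)$. □

### 2.4 Some consequences

We defer the proofs of the corollaries in this section to the appendix.

**Time–space trade-offs.** We use the filter model of [10]. Fix $0<\delta_1<\delta_2<1$, with odds $\tau_1,\tau_2$. A *filter family* with parameters $p_1>p_2>0$ and $p_q,p_u$ is a random pair of sets $(Q,Q')$ such that, for all points $x,y$:

- $\Pr[x\in Q]\le p_q$ and $\Pr[y\in Q']\le p_u$;
- $\Pr[x\in Q,\,y\in Q']\ge p_1$ if $\delta(x,y)\le\delta_1$;
- $\Pr[x\in Q,\,y\in Q']\le p_2$ if $\delta(x,y)\ge\delta_2$.

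With $\Lambda=\ln(p_q/p_2)$, its exponents are
$$\rho_q=\frac{\ln(p_q/p_1)}{\Lambda},\qquad\rho_u=\frac{\ln(p_u/p_1)}{\Lambda}.$$
On $n$ points, they correspond to query time about $n^{\rho_q}$ and space about $n^{1+\rho_u}$. Families for distances $r$ and $cr$ in $\ell_p^d$ are defined in the same way.

**Corollary 2.8.** *Let $\kappa=\sqrt{\tau_2/\tau_1}$. Consider filter families on $\Omega_d$ or $\mathbb S^{d-1}$, with $d\to\infty$, for which $\Lambda$ is bounded away from $0$ and is $o(d)$. Then*
$$(\kappa^2+1)\sqrt{\rho_q}+(\kappa^2-1)\sqrt{\rho_u}\ \ge\ 2\kappa-o(1).\tag{5}$$
*If $\delta_1<1/2$, every point of the boundary curve is approached by such families. Under the same condition on $\Lambda$, (5) holds in $\ell_p^d$ with $\kappa=c^{p/2}$, for fixed $c>1$ and $1\le p\le2$.*

In $\ell_p$ this matches the data-independent upper bounds of [18, 5, 10], which are
$$\sqrt{\rho_q}=\frac{\kappa(1+\lambda)}{\kappa^2+\lambda},\qquad\sqrt{\rho_u}=\frac{\kappa(1-\lambda)}{\kappa^2+\lambda}\qquad(-1\le\lambda\le1).$$

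**Hamming and angular distance.** For hashing we obtain the exact exponent, even if queries and data points are hashed by different functions.

**Corollary 2.9.** *Fix $0<\delta_1<\delta_2<1$. Let $(h,h')$ be a random pair of functions on $\Omega_d$ or $\mathbb S^{d-1}$. Suppose $\Pr[h(x)=h'(y)]$ is at least $p_1$ when $\delta(x,y)\le\delta_1$, and at most $p_2<p_1$ when $\delta(x,y)\ge\delta_2$. If $\ln(1/p_2)$ is bounded away from $0$ and is $o(d)$, then*
$$\frac{\ln p_1}{\ln p_2}\ \ge\ \frac{\delta_1(1-\delta_2)}{\delta_2(1-\delta_1)}-o(1)\ =\ \frac{\tan^2(\theta_1/2)}{\tan^2(\theta_2/2)}-o(1).$$
*Cap carving approaches this bound as $s\to\infty$.*

For $\delta_2=c\delta_1$ the bound is $(1-\delta_2)/(c-\delta_2)$. It runs from the value $1/c$ of [22] as $\delta_2\to0$ to the value $1/(2c-1)$ of [6] at $\delta_2=1/2$.

**Polynomial kernels.** The kernel $P_{\gamma,q}(x,y)=\big(\frac{\gamma+x\cdot y}{\gamma+1}\big)^q$ on the sphere is positive definite for all $\gamma\ge0$ and integers $q\ge1$. For hashing there is a threshold.

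**Corollary 2.10.** *If $\gamma\ge1/2$, some hash family has collision probability within a factor $O(\sqrt q)$ of $P_{\gamma,q}$ whenever $x\cdot y>0$. If $0\le\gamma<1/2$, a kernel with nonnegative features that is within a factor $D$ of $P_{\gamma,q}$ on this range must have $D\ge e^{\Omega_\gamma(q)}$.*

## A Proofs of the lemmas and corollaries from Section 2

*Proof of Lemma 2.3.* For the first inequality, average over $x_i$ with the other coordinates fixed. Since $2\tau^2\alpha/(1-\alpha)=\tau(1-\tau)$, the left side becomes
$$(D_iu)^2\Big[(1-\tau)^2+\tau^2b_i^2+\tau(1-\tau)-\frac{2\tau^2b_i^2}{1-\alpha}\Big]\le(1-\tau)(D_iu)^2 .$$

For the second, take $(i,j)=(1,2)$ and fix all other coordinates. Let $\langle\cdot\rangle$ denote the average over $x_1,x_2$. Both sides are homogeneous of degree two in $u$, so we may assume that on this face
$$u=1+ax_1+bx_2+zx_1x_2 .$$
As $u>0$, we have $|a|,|b|,|z|<1$. Put
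$$P=ab,\quad\Delta=z-P,\quad G=\frac{a^2}{1-a^2}+\frac{b^2}{1-b^2},\quad J=\frac1{(1-a^2)(1-b^2)} .$$
Then $\Gamma_{12}=\Delta$ at all four points, and $J(1-P^2)=1+G$.

Let $S_i=b_iD_iu$. We have $E_1u=1+bx_2$ and $D_1u=a(1+bx_2)+\Delta x_2$. Hence
$$\langle b_1\rangle=a-\frac{b\Delta}{1-b^2},\qquad\langle S_1\rangle=a^2+\frac{\Delta^2}{1-b^2},\qquad\langle x_2S_1\rangle=a^2b+2a\Delta-\frac{b\Delta^2}{1-b^2},$$
and symmetrically for the other index. The functions $D_1u,b_1,S_1$ depend only on $x_2$, and $D_2u,b_2,S_2$ only on $x_1$. So the averages factor:
$$\begin{aligned}
\langle Z_1Z_2\rangle&=(1-\tau)^2z^2+\tau(1-\tau)\big(a\langle x_1S_2\rangle+b\langle x_2S_1\rangle\big)+\tau^2\langle S_1\rangle\langle S_2\rangle\\
&=(1-\tau)^2z^2+\tau(1-\tau)\big(2P^2+4P\Delta-G\Delta^2\big)+\tau^2\big(P^2+G\Delta^2+J\Delta^4\big),\\
\langle b_1b_2\Gamma_{12}\rangle&=P\Delta-G\Delta^2+JP\Delta^3 .
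\end{aligned}$$
Now substitute $z=P+\Delta$. The terms in $P^2$ and $P\Delta$ cancel, leaving
$$z^2-\langle Z_1Z_2\rangle-2\tau^2\langle b_1b_2\Gamma_{12}\rangle=\tau\Delta^2\big[\,2-\tau+G-\tau J(z^2-P^2)\,\big].$$
Since $J(z^2-P^2)\le J(1-P^2)=1+G$, the bracket is at least $(1-\tau)(2+G)\ge0$. Finally $D_1D_2u=z$, so averaging over the faces completes the proof. □

*Proof of Lemma 2.5.* (i) If $ab=0$, the claim follows from $m\ge0$. Otherwise let $s=\operatorname{artanh}a$ and $s'=\operatorname{artanh}b$. Expanding the product gives
$$m(a,b)\,m(b,a)-a^2b^2=(as)(bs')\,(a-b)\big(L(s)-L(s')\big),\qquad L(s)=\coth s-\frac1s .$$
The factors $as$ and $bs'$ are positive. The function $L$ extends continuously to $0$, and it is increasing because $L'(s)=s^{-2}-\sinh^{-2}s>0$. So the right side is nonnegative.

(ii) We differentiate and then expand in powers of $a$:
$$\begin{aligned}
a\,\partial_am-b\,\partial_bm-2m&=(3b-a)\operatorname{artanh}a+\frac{a(a-b)}{1-a^2}-2ab\\
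&=\sum_{n\ge2}(2n-2)\,a^{2n}\Big(\frac1{2n-1}-\frac{ab}{2n+1}\Big).
\end{aligned}$$
Every term is nonnegative. □

*Proof of Lemma 2.6.* Let $\Pi(\theta)$ be the probability that $g\cdot x$ and $g\cdot y$ are both at least $\sqrt{2s}$. The derivative of a bivariate normal quadrant probability with respect to the correlation is the density at the corner (Plackett's identity). This gives
$$\Pi'(\theta)=-\frac1{2\pi}e^{-2s/(1+\cos\theta)},\qquad\Pi(\pi)=0 .$$
Substituting $z=\tan(\theta/2)$, we get $\Pi(\theta)/\Pi(0)=I(\sqrt\tau)/I(0)$, where
$$I(a)=\int_a^\infty\frac{e^{-sz^2}}{1+z^2}\,dz .$$
The collision probability $\Pi(\theta)/(2\Pi(0)-\Pi(\theta))$ lies between half this ratio and the ratio itself.

Shifting the variable shows $I(a)\le e^{-sa^2}I(0)$, which is the upper bound. For the lower bound, note that
$$I(0)\le\min\big\{\pi/2,\ \sqrt{\pi/(4s)}\big\}\le\pi/\sqrt{1+s}.$$
Let $a=\sqrt\tau$ and $w=1/\big(\sqrt{1+s}\,(1+a\sqrt s)\big)$. For $z\in[a,a+w]$ we have $sz^2\le s\tau+3$ and $1+z^2\le3(1+\tau)$. So $I(a)\ge we^{-s\tau-3}/(3(1+\tau))$, and the lemma follows. □

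*Proof of Corollary 2.8.* We may restrict the families to the cube. Suppose (5) fails. Then, along a subsequence, $\sqrt{\rho_q}\to a$ and $\sqrt{\rho_u}\to b$, where $(\kappa^2+1)a+(\kappa^2-1)b<2\kappa$.

Fix a small $\epsilon>0$. Let $\tau_1',\tau_2'$ be the odds of $\delta_1-\epsilon$ and $\delta_2+\epsilon$, and let $\zeta=e^{-2\epsilon^2d}$. We apply Theorem 2.4 to the indicators of $Q$ and $Q'$, with $\mu=p_q$ and $\nu=p_u$. The distance $\delta(X,Y)$ is independent of $X$ and of the filter. So Hoeffding's inequality gives
$$H(\tau_1')\ge(1-\zeta)p_1,\qquad H(\tau_2')\le p_2+\zeta p_q=(1+o(1))\,p_2,$$
where the last step uses $\Lambda=o(d)$. Since $\ln(p_u/p_2)=\Lambda(1+\rho_u-\rho_q)$, we obtain
$$R(\tau_1')\le\sqrt\Lambda\,\big(a+b+o(1)\big),\qquad R(\tau_2')\ge\sqrt\Lambda\,\big(1+\sqrt{1+b^2-a^2}-o(1)\big).$$
Let $d\to\infty$ and then $\epsilon\to0$. Theorem 2.4 yields
$$1+\sqrt{1+b^2-a^2}\le\kappa(a+b).\tag{6}$$
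Subtract $1$, square, and divide by $a+b>0$. The result is $b-a\le\kappa^2(a+b)-2\kappa$, a contradiction.

In $\ell_p^d$, choose the subsequence in the same way. For a small $\delta_1$, scale the cube so that $\|x-y\|_p^p=r^p\,\delta(x,y)/\delta_1$, and take $\delta_2=c^p\delta_1$. We obtain (6) with $\sqrt{\tau_2/\tau_1}$ in place of $\kappa$. This tends to $c^{p/2}$ as $\delta_1\to0$, which gives the same contradiction.

Tightness is the calculation of [18, 5, 10], which we recall. Take $Q=\{x:g\cdot x\ge\sigma\}$ and $Q'=\{y:g\cdot y\ge\beta\sigma\}$. Here $g$ is standard Gaussian, $\cos\theta_1\le\beta\le1/\cos\theta_1$, and $\sigma\to\infty$ with $\sigma^2=o(d)$. The joint probability decreases with the angle. At both $\theta_1$ and $\theta_2$, the Gaussian density on the relevant quadrant is largest at its corner. Hence, up to additive terms $o(\sigma^2)$,
$$\ln\frac{p_q}{p_i}=\frac{\sigma^2(\beta-\cos\theta_i)^2}{2\sin^2\theta_i},\qquad\ln\frac{p_u}{p_i}=\frac{\sigma^2(1-\beta\cos\theta_i)^2}{2\sin^2\theta_i}\qquad(i=1,2).$$
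The square roots of these expressions add up to $\sigma(1+\beta)\sqrt{\tau_i/2}$. So (6), and with it (5), is an equality in the limit. The two extreme values of $\beta$ give $\rho_q\to0$ and $\rho_u\to0$, and the values in between cover the curve by continuity. □

*Proof of Corollary 2.9.* On the cube we may assume that the hash values lie in a fixed set of size $n=2^{d+1}$. Choose a value uniformly from this set, and let $Q$ and $Q'$ be its preimages under $h$ and $h'$. This is a filter family with parameters $p_1/n$, $p_2/n$ and $p_q=p_u=1/n$. It has $\Lambda=\ln(1/p_2)$ and $\rho_q=\rho_u=\ln p_1/\ln p_2$. By (5), this exponent is at least $\kappa^{-2}-o(1)$.

For tightness, $C_s$ is decreasing, and Lemma 2.6 gives $-\ln C_s(\tau)=s\tau+O_\tau(\ln s)$ as $s\to\infty$. □

*Proof of Corollary 2.10.* As a function of $\tau\in[0,1)$, we have $\ln P_{\gamma,q}=q\,\varphi(\tau)$, where
$$\varphi(\tau)=\ln\frac{1+\gamma-(1-\gamma)\tau}{(1+\gamma)(1+\tau)},\qquad\varphi''(\tau)=\frac1{(1+\tau)^2}-\frac{(1-\gamma)^2}{(1+\gamma-(1-\gamma)\tau)^2}.$$
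Thus $\varphi''(\tau)\ge0$ exactly when $(1-\gamma)\tau\le\gamma$.

If $\gamma\ge1/2$, then $\varphi$ is convex, non-increasing and at least $-\ln3$ on $[0,1]$. Theorem 2.7(b) gives the first claim.

If $\gamma<1/2$, fix three equally spaced points in $(\gamma/(1-\gamma),1)$. The second difference of $\varphi$ at these points is $-\omega$, for some $\omega>0$ depending only on $\gamma$. By Theorem 2.7(a), the logarithm of the approximating kernel has a nonnegative second difference there. Therefore $4\ln D\ge q\omega$. □
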